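\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{thmtools, thm-restate}
\usepackage{tikz}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}
\declaretheorem[sibling=thm]{problem}
\declaretheorem[sibling=thm]{lemma}

\newcommand{\leads}{\mathrel{{:}{-}}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\dst}{\mathsf{dst}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\both}{\mathsf{both}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Difflog}{\textsc{Difflog}}
\newcommand{\Evaluate}{\textsc{Evaluate}}

\begin{document}
\title{Proving Datalog Rule Selection Hard Using Only Copy Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Datalog program can be learned from labelled examples by choosing its rules from a pool of
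candidates. Si, Raghothaman, Heo and Naik proved that this rule selection problem is NP-hard.
Their reduction guesses a truth assignment, detects contradictions with a three-way join, and
uses a further gadget to force the detecting rule into every solution.

In this paper, we give a short proof that needs neither the detector nor the forcing gadget.
Each vertex of a graph is copied from its own source to its own destination through one of
three hubs, and the hub it uses is its colour. The proof also strengthens the theorem:
hardness holds for non-recursive rules of the form $P(x) \leads Q(x)$.

We add an equally short reduction directly from satisfiability, and derive the remaining
theorems of Si et al.\ from a standard pruning argument, without Parikh's theorem.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Programming by example lets a user obtain a Datalog program without writing one. The user
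supplies a database, some conclusions that should follow from it, and some that should not.
\citet{Difflog} model this task as \emph{rule selection}, in which the synthesizer must pick a
subset of given candidate rules that agrees with these labels. Their Theorem~2 states that
deciding whether such a subset exists is NP-hard. It is the complexity result behind their
numerical synthesizer \Difflog, and we take it as the main theorem of their paper.

The obstacle in proving it is that every rule is optional. An encoding of 3-SAT naturally has
a rule that reports a variable set to both true and false, but the synthesizer may leave that
rule out. Si et al.\ therefore introduce a special constant, a special input tuple, a special
rule and a special label, which together force the reporting rule to be selected. Another rule
collects the satisfied clauses.

In this paper, we remove the obstacle by having no rule that checks anything. Every vertex of a
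graph has a source and a destination, and the positive labels require the two to be connected
through one of three shared hubs. A copy rule forwards everything in its hub, so two vertices
that share a hub also arrive at each other's destinations. The negative labels forbid this for
adjacent vertices. Thus the rules that assign the colours are the same rules that expose a
clash, and correctness follows from a single description of the derivable tuples.

\paragraph{Contributions.}
We provide:
\begin{enumerate}
\item A short proof that rule selection is NP-hard, which applies even to unary, non-recursive
  rules without joins (Theorem~\ref{thm:Copy}).
\item A second short proof, directly from satisfiability and with just two output relations
  (Theorem~\ref{thm:Sat}). It shows that a short proof does not depend on changing the source
  problem of the reduction.
\item Self-contained proofs of the other three theorems of Si et al., which concern weighted
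  rules (Theorems~\ref{thm:Values} and~\ref{thm:Evaluate}). The technique in this part is
  known, and we claim no novelty for it.
\end{enumerate}

\section{Related Work}
\label{sec:Related}

\paragraph{Rule selection.}
The closest work is the reduction in Appendix~A of \citet{Difflog}, which we compare with ours
in Table~\ref{tbl:Compare}. \citet{KPQ} study selection among rules whose bodies mention only
input relations. They reduce from set cover, also using copy rules, but their hardness depends
on an error budget supplied with the instance. When no error is allowed, their problem is
polynomial for rules of bounded size (see Section~\ref{sub:Reduction}). We are not aware of an
earlier proof that error-free selection is hard for copy rules.

\paragraph{Hardness of evaluation.}
Evaluating one conjunctive query is NP-hard \citep{CM}: a rule with one body atom per edge of a
graph fires on a triangle exactly when the graph is 3-colourable. If rules may be arbitrarily
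long, this gives the bare NP-hardness statement at once, with a single candidate and nothing to
select. It does not give what the proof of Si et al.\ establishes, namely that selection is
hard for rules of bounded size, where every candidate program can be evaluated in polynomial
time. Both of our reductions prove this stronger form.

\paragraph{Colouring and consistency problems.}
Turning vertices into positive examples and edges into negative examples is an idea of
\citet{PV}, who used it for $k$-term DNF. Our labels can also be read as a partial matrix with
ones on the diagonal and zeros on the edges. \citet{Peeters} relates the rank of such matrices
over finite fields to colouring. Two layers of copy rules compute a Boolean matrix product,
which links our instances to the biclique covers of \citet{Orlin}. What we add is the
observation that rule selection expresses this colouring problem with no gadgets. Our second
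reduction chooses a consistent set of literals that meets every clause, as do Si et al.\ and,
before them, hardness proofs for Horn abduction \citep{SL}.

\paragraph{Datalog over semirings.}
The weighted semantics of \Difflog{} is a case of semiring provenance \citep{GKT}.
\citet{Convergence} show that, over a class of semirings including the one used here, naive
evaluation converges within as many rounds as there are ground output tuples. The pruning
argument in Section~\ref{sec:Weights} is standard; see, for example, Proposition~2.4 of
\citet{FKR}.

\section{The Rule Selection Problem}
\label{sec:Problem}

Section~\ref{sub:Background} fixes notation and states the problem.
Section~\ref{sub:Reduction} introduces the reduction through the example in
Figure~\ref{fig:Path} and states the hardness results. All proofs are in the Appendix.

\subsection{Background on Datalog}
\label{sub:Background}

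Relations are divided into input relations $\mathcal{I}$ and output relations $\mathcal{O}$. A
\emph{rule} is an expression
\[
  P_0(\boldsymbol{x}_0) \leads P_1(\boldsymbol{x}_1), \dots, P_k(\boldsymbol{x}_k),
\]
in which $P_0 \in \mathcal{O}$, the $\boldsymbol{x}_j$ are lists of variables, and every
variable of the head occurs in the body. Substituting constants for the variables gives a
\emph{ground instance} $t \leads t_1, \dots, t_k$. A \emph{copy rule} has the form
$P(x) \leads Q(x)$, with $P$ and $Q$ unary.

Let $R$ be a finite set of rules and $I$ a finite set of input tuples. Each $t \in I$ is a
\emph{derivation tree} for itself, of height~$0$. A ground instance $t \leads t_1, \dots, t_k$
of a rule in $R$, together with trees for $t_1, \dots, t_k$, forms a tree for $t$, whose height
is one more than the greatest height of those trees. We write $R(I)$ for the set of tuples
that have a derivation tree.

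\begin{problem}[Rule Selection]
\label{prob:Selection}
An instance $(\mathcal{I}, \mathcal{O}, I, O_+, O_-, R)$ consists of the input and output
relations, the input tuples $I$, sets $O_+$ and $O_-$ of positively and negatively labelled
output tuples, and candidate rules $R$. A \emph{solution} is a set $R_s \subseteq R$ with
\[
  O_+ \subseteq R_s(I) \quad\text{and}\quad O_- \cap R_s(I) = \emptyset.
\]
\end{problem}

This is Problem~1 of \citet{Difflog}. As in their formulation, an output tuple may be left
unlabelled.

\subsection{Colouring as Rule Selection}
\label{sub:Reduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=2.6, yscale=0.9, every node/.style={draw}]
  \node [fill=black!15] (sa) at (0, 2) {$\src_a = \{a\}$};
  \node [fill=black!15] (sc) at (0, 1) {$\src_c = \{c\}$};
  \node [fill=black!15] (sb) at (0, 0) {$\src_b = \{b\}$};
  \node (h1) at (1.3, 1.5) {$\hub_1 = \{a, c\}$};
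  \node (h2) at (1.3, 0) {$\hub_2 = \{b\}$};
  \node (da) at (2.6, 2) {$\dst_a = \{a, c\}$};
  \node (dc) at (2.6, 1) {$\dst_c = \{a, c\}$};
  \node (db) at (2.6, 0) {$\dst_b = \{b\}$};
  \draw [->] (sa) -- (h1); \draw [->] (sc) -- (h1); \draw [->] (sb) -- (h2);
  \draw [->] (h1) -- (da); \draw [->] (h1) -- (dc); \draw [->] (h2) -- (db);
\end{tikzpicture}
\caption{A solution for the path with edges $\{a, b\}$ and $\{b, c\}$. Each arrow is a selected
  copy rule, and the third hub is unused. Every vertex reaches its own destination, and none
  reaches the destination of a neighbour.}
\label{fig:Path}
\end{figure}

\paragraph{Hubs as colours.}
In Figure~\ref{fig:Path}, the vertices $a$ and $c$ both use $\hub_1$, so $a$ arrives in
$\dst_c$ as well as in $\dst_a$. This is permitted, because $a$ and $c$ are not adjacent. If
$b$ also used $\hub_1$, then $a$ would arrive in $\dst_b$, which a negative label forbids. The
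vertices routed through any one hub therefore form an independent set.

\begin{restatable}{thm}{thmCopy}
\label{thm:Copy}
It is NP-hard to decide whether an instance of rule selection has a solution. This holds even
when the candidates form a non-recursive set of copy rules.
\end{restatable}

\paragraph{Two layers are necessary.}
Suppose that the rules have bounded size and that no body mentions an output relation. Each
rule then produces its tuples independently of the others. The problem can be decided in
polynomial time by keeping exactly the rules that produce no tuple of $O_-$, and testing
whether they cover $O_+$. Unless $\mathrm{P} = \mathrm{NP}$, the derivations of height two in
our reduction are thus the shortest possible for rules of bounded size.

\paragraph{Starting from satisfiability.}
The reduction of Si et al.\ starts from a formula and uses a constant number of output
relations. Both features can be kept at the price of one join. We put all labels on the head of
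the joining rule, so that the ordinary positive labels already force it to be selected.

\begin{restatable}{thm}{thmSat}
\label{thm:Sat}
CNF satisfiability reduces in polynomial time to rule selection with two output relations,
non-recursive candidates, arity at most two, and at most two atoms in each body.
\end{restatable}

The proofs of Theorems~\ref{thm:Copy} and~\ref{thm:Sat} are independent, and either one alone
establishes Theorem~2 of Si et al.

\begin{table}[t]
\caption{Ingredients of the three reductions. Relations, rules or labels that differ only in an
  index or in polarity are counted as one kind. $V$ is the vertex set of the graph.}
\label{tbl:Compare}
\centering
\smallskip
\begin{tabular}{lccc}
\toprule
 & \textbf{Si et al.} & \textbf{Theorem~\ref{thm:Copy}} & \textbf{Theorem~\ref{thm:Sat}} \\
\midrule
Source problem                & 3-SAT & 3-colouring & SAT \\
Kinds of input relation       & 3     & 1           & 1 \\
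Kinds of rule                 & 4     & 2           & 2 \\
Kinds of label                & 3     & 2           & 2 \\
Largest arity                 & 3     & 1           & 2 \\
Most atoms in a body          & 3     & 1           & 2 \\
Number of output relations    & 3     & $|V| + 3$   & 2 \\
Join to detect conflicts      & yes   & no          & yes \\
Gadget to force a rule        & yes   & no          & no \\
\bottomrule
\end{tabular}
\end{table}

\section{The Weighted Interpretation}
\label{sec:Weights}

We now turn to the other theorems of \citet{Difflog}. Nothing in this section is used in the
hardness proofs.

\subsection{Bounding the Height of Derivations}

Give each rule $r \in R$ a weight $w_r \in [0, 1]$. The value $v_\tau(\w)$ of a derivation tree
$\tau$ is the product of the weights of the rules applied in it, counted with multiplicity. The
value $v_t(\w)$ of a tuple $t$ is the supremum of the values of its trees, or $0$ if it has
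none. Let $N$ be the number of output tuples in $R(I)$.

To prove continuity, Si et al.\ pass to finitely many trees by applying Parikh's theorem to a
language of tree traversals. Cutting out repeated tuples is enough.

\begin{restatable}{lemma}{lemPrune}
\label{lem:Prune}
For every derivation tree $\tau$ for $t$, there is a tree $\tau'$ for $t$ of height at most $N$
such that $v_{\tau'}(\w) \geq v_\tau(\w)$ for all $\w \in [0, 1]^R$.
\end{restatable}

The next statement contains their Theorems~3 and~4, with continuity extended to the closed
cube.

\begin{restatable}{thm}{thmValues}
\label{thm:Values}
Let $t$ be an output tuple. (a)~If $R_s = \{ r \mid w_r > 0 \}$, then $v_t(\w) > 0$ exactly when
$t \in R_s(I)$. (b)~The function $v_t$ is non-decreasing in each weight and continuous on
$[0, 1]^R$.
\end{restatable}

\subsection{Evaluating Weighted Programs}

The procedure $\Evaluate(R, \w, I)$ of Si et al.\ starts with $F = I$, and with $u(t) = 1$ for
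$t \in I$ and $u(t) = 0$ otherwise. A \emph{round} visits every rule $r$ and every ground
instance $t \leads t_1, \dots, t_k$ of $r$ with $t_1, \dots, t_k \in F$. It adds $t$ to $F$ and
sets
\[
  u(t) := \max\Bigl( u(t),\; w_r \prod_{j = 1}^k u(t_j) \Bigr).
\]
The procedure stops after a round that changes neither $F$ nor $u$. It also updates a vector of
rule counts whenever $u(t)$ increases. These counts do not affect $F$ or $u$, and for fixed $R$
they cost a constant number of operations per update. The following is Theorem~5 of Si et al.
Since the weights are real numbers, we charge unit cost for arithmetic.

\begin{restatable}{thm}{thmEvaluate}
\label{thm:Evaluate}
The procedure stops within $N + 1$ rounds, with $F = R(I)$ and $u(t) = v_t(\w)$ for every $t$.
For fixed relations and rules, its running time is polynomial in $|I|$.
\end{restatable}

\section{Conclusion}
\label{sec:Conclusion}

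We proved that rule selection is NP-hard by reading a colouring as a choice of routes through
three shared relations. The proof needs no rule to check consistency, and hence no device to
force such a rule. It also shows that the difficulty survives the removal of joins, recursion
and higher arities. Two layers of copy rules that share intermediate relations are enough.

\begin{thebibliography}{99}

\bibitem[Abo Khamis et al.(2022)]{Convergence}
Mahmoud Abo Khamis, Hung Q. Ngo, Reinhard Pichler, Dan Suciu, and Yisu Remy Wang.
Convergence of Datalog over (pre-) semirings. In \emph{PODS}, 2022. arXiv:2105.14435.

\bibitem[Chandra and Merlin(1977)]{CM}
Ashok K. Chandra and Philip M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{STOC}, pages 77--90, 1977.

\bibitem[Fan et al.(2025)]{FKR}
Austen Z. Fan, Paraschos Koutris, and Sudeepa Roy.
Circuits and formulas for Datalog over semirings.
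\emph{Proc. ACM Manag. Data}, 3(2), Article 93, 2025. arXiv:2504.08914.

\bibitem[Garey et al.(1976)]{GJS}
Michael R. Garey, David S. Johnson, and Larry Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem[Green et al.(2007)]{GKT}
Todd J. Green, Grigoris Karvounarakis, and Val Tannen.
Provenance semirings. In \emph{PODS}, pages 31--40, 2007.

\bibitem[Kolaitis et al.(2019)]{KPQ}
Phokion G. Kolaitis, Lucian Popa, and Kun Qian.
Knowledge refinement via rule selection. In \emph{AAAI}, 2019. arXiv:1901.10051.

\bibitem[Orlin(1977)]{Orlin}
James Orlin.
Contentment in graph theory: Covering graphs with cliques.
\emph{Indagationes Mathematicae (Proceedings)}, 80(5):406--424, 1977.

\bibitem[Peeters(1996)]{Peeters}
Ren\'e Peeters.
Orthogonal representations over finite fields and the chromatic number of graphs.
\emph{Combinatorica}, 16(3):417--431, 1996.

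\bibitem[Pitt and Valiant(1988)]{PV}
Leonard Pitt and Leslie G. Valiant.
Computational limitations on learning from examples.
\emph{Journal of the ACM}, 35(4):965--984, 1988.

\bibitem[Selman and Levesque(1990)]{SL}
Bart Selman and Hector J. Levesque.
Abductive and default reasoning: A computational core. In \emph{AAAI}, pages 343--348, 1990.

\bibitem[Si et al.(2019)]{Difflog}
Xujie Si, Mukund Raghothaman, Kihong Heo, and Mayur Naik.
Synthesizing Datalog programs using numerical relaxation. In \emph{IJCAI}, 2019.
arXiv:1906.00163.

\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:Copy} and~\ref{thm:Sat}}
\label{app:Hardness}

The only outside fact in the first proof is that it is NP-hard to decide whether a simple graph
$(V, E)$ has a proper 3-colouring, that is, a map $\chi \colon V \to \{1, 2, 3\}$ with
$\chi(u) \neq \chi(v)$ for every edge $\{u, v\}$ \citep{GJS}.

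\thmCopy*
\begin{proof}
Given a graph $(V, E)$, take input relations $\src_v$, output relations $\hub_i$ and $\dst_v$,
and candidate rules
\[
  \alpha_{v,i} \colon\ \hub_i(x) \leads \src_v(x), \qquad
  \beta_{v,i} \colon\ \dst_v(x) \leads \hub_i(x),
\]
for all $v \in V$ and $i \in \{1, 2, 3\}$. Let
\[
  I = \{ \src_v(v) \mid v \in V \}, \quad
  O_+ = \{ \dst_v(v) \mid v \in V \}, \quad
  O_- = \{ \dst_v(u) \mid \{u, v\} \in E \}.
\]
This takes polynomial time. The constant $u$ starts only in $\src_u$ and can reach $\dst_v$
only through a hub. So for every set $R_s$ of candidates,
\begin{equation}
\label{eq:Route}
  \dst_v(u) \in R_s(I) \iff \alpha_{u,i}, \beta_{v,i} \in R_s \text{ for some } i.
\end{equation}

If $\chi$ is a proper 3-colouring, select $\alpha_{v,\chi(v)}$ and $\beta_{v,\chi(v)}$ for each
$v$. By~\eqref{eq:Route}, $\dst_v(u)$ is derived exactly when $\chi(u) = \chi(v)$, so this is a
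solution.

Conversely, let $R_s$ be a solution. Since $\dst_v(v)$ is derived, \eqref{eq:Route} gives each
$v$ a colour $\chi(v)$ with $\alpha_{v,\chi(v)}, \beta_{v,\chi(v)} \in R_s$. If
$\chi(u) = \chi(v)$, then $\dst_v(u)$ is derived, again by~\eqref{eq:Route}, so $\{u, v\}$ is
not an edge. Hence $\chi$ is proper.
\end{proof}

We next give the alternative reduction.

\thmSat*
\begin{proof}
Let $\varphi$ be a CNF formula, without loss of generality with at least one clause, and regard
each clause as a set of literals. The constants are the clauses and the singletons $\{\ell\}$,
where $\ell$ ranges over the variables of $\varphi$ and their negations. Let $I$ consist of the
tuples $\has_\ell(X)$ for all constants $X$ and all $\ell \in X$. The candidates are
\[
  r_\ell \colon\ \hit(x) \leads \has_\ell(x) \quad\text{for each literal } \ell, \qquad
  r_* \colon\ \both(x, y) \leads \hit(x), \hit(y),
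\]
and the labels are
\[
  O_+ = \{ \both(c, c) \mid c \text{ a clause} \}, \qquad
  O_- = \{ \both(\{p\}, \{\lnot p\}) \mid p \text{ a variable} \}.
\]
This takes polynomial time. As $O_+ \neq \emptyset$, any solution has the form
$\{r_*\} \cup \{ r_\ell \mid \ell \in L \}$ for a set $L$ of literals. Such a program derives
$\both(X, Y)$ exactly when $L$ meets both $X$ and $Y$. It is therefore a solution exactly when
$L$ meets every clause and contains no pair $p, \lnot p$. Such an $L$ exists if and only if
$\varphi$ is satisfiable.
\end{proof}

\section{Proofs of Lemma~\ref{lem:Prune} and Theorems~\ref{thm:Values}
  and~\ref{thm:Evaluate}}
\label{app:Weights}

\lemPrune*
\begin{proof}
If a tuple occurs twice on a root-to-leaf path, replace the subtree at the occurrence nearer
the root by the subtree at the other occurrence. The result is a smaller tree for $t$. Its
value is no lower, because only factors in $[0, 1]$ have been removed. Repeat until no path
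repeats a tuple. The rule applications on any path then conclude distinct output tuples of
$R(I)$, so there are at most $N$ of them.
\end{proof}

\thmValues*
\begin{proof}
(a)~We have $v_t(\w) > 0$ exactly when some tree for $t$ has positive value, that is, uses only
rules of $R_s$. (b)~If $t$ has no tree, then $v_t = 0$. Otherwise, by Lemma~\ref{lem:Prune},
$v_t$ is the maximum of the monomials $v_\tau$ over the finitely many trees for $t$ of height
at most $N$. Each monomial is non-decreasing and continuous on $[0, 1]^R$, and so is their
maximum.
\end{proof}

\thmEvaluate*
\begin{proof}
Once a round changes nothing, no later round would change anything, so we may analyse the
procedure as if it never stopped. Note that $F$ and $u$ only grow.

By induction on the updates, $F \subseteq R(I)$, and each $u(t)$ is either $0$ or the value of
a tree for $t$. Hence $u(t) \leq v_t(\w)$ at all times.

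By induction on $h$, after $h$ rounds we have $t \in F$ and $u(t) \geq v_\tau(\w)$ whenever
$\tau$ is a tree for $t$ of height at most $h$. For trees of height $0$ this holds by the
initialization. For a tree of height $h + 1$, the hypothesis covers the subtrees of the root.
Round $h + 1$ therefore visits the ground instance at the root, adds $t$ to $F$, and makes
$u(t)$ at least $v_\tau(\w)$.

By Lemma~\ref{lem:Prune}, the two bounds meet after $N$ rounds: $F = R(I)$ and
$u(t) = v_t(\w)$. Round $N + 1$ then changes nothing. For fixed relations and rules, both $N$
and the number of ground instances over the constants of $I$ are polynomial in $|I|$, which
gives the running time.
\end{proof}

\end{document}
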